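# A Short Proof That Sequential and Simultaneous Variable Removal Agree in Compressed Dynamic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis, Kummerfeld, Danks and Plis showed that removing variables from a compressed dynamic graph one at a time gives the same edge-lag sets as removing them together. We give a short, self-contained proof for their removal rules, with the boundary conventions made explicit. An extremal argument puts the rules in matrix form, and one matrix identity then handles both directed and bi-directed edges.

## 1. Background and Terminology

**1.1. Introduction.** When a variable in a dynamical system goes unmeasured, the influences that pass through it reappear as delayed connections among the other variables. For example, if $A\to R$, $R\to R$ and $R\to B$ each take one time-step, then hiding $R$ leaves an edge $A\to B$ with lags $2,3,4,\dots$. Davis, Kummerfeld, Danks and Plis [1] give rules for computing such lags when any set of variables is hidden. Their main result, Theorem 5.1, says that the variables may equally well be hidden one at a time.

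The proof in [1] cuts paths and treks at the last variable removed and checks two inclusions for each kind of edge. For bi-directed edges this takes seven cases, some with subcases. Its Lemma 5.3 also relies on the premise that paths without repeated cycles account for every lag. Here we prove that premise (Lemma 2.1) and replace the case analysis by a few lines of algebra.

The algebraic tools are known. Removal is a lagged form of the latent projection of Verma and Pearl [2]. For graphs without lags, independence of the order of projection appears in Evans [3, Theorem 4.10] and, with cycles allowed, in Zhao [4, §4.2]. Zhao's algebra of walks is the closest precedent for our argument. Our matrix formulas are lag-valued counterparts of his equations (10) and (12), and he too represents a common cause by a bi-directed loop. Wermuth [5] used edge matrices for marginalization earlier, and identity (1.1) below is the sum-star, or denesting, law of regular algebra [6, 7].

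Cutting out and reinserting cycles is familiar from proofs of Parikh's theorem [8], and Gerhardus et al. [9] use cycles to analyze lags in time series graphs. What we add is the extremal choice in Lemma 2.1, which deals with the ban on repeated cycles, and the resulting derivation of the theorem. The proof assumes no result from these papers.

**1.2. Assumptions.** A *compressed graph* $\mathcal G$ has a finite node set $W$ and, for all $P,Q\in W$, lag sets $d_{PQ}\subseteq\mathbb N$ and $b_{PQ}\subseteq\mathbb Z$. Here $n\in d_{PQ}$ stands for $P^{t-n}\to Q^t$, and $n\in b_{PQ}$ stands for $P^{t-n}\leftrightarrow Q^t$. Thus $b_{QP}=-b_{PQ}$. Keeping both orientations carries the same information as the node ordering used in [1]. Lag sets may be empty or infinite, and self-loops of both kinds are allowed. We assume neither causal sufficiency nor a bound on the Markov order.

**1.3. Mathematical Notation.** For sets of integers, $S\oplus S'$ and $S\ominus S'$ are the sets of pairwise sums and differences. The set $\langle S\rangle$ consists of all finite sums of elements of $S$, including $0$.

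We regard $d$ and $b$ as $W\times W$ matrices whose entries are sets. Unions of such matrices are taken entrywise, and

$$(MN)_{PQ}=\bigcup_{R\in W}M_{PR}\oplus N_{RQ},\qquad (M^\dagger)_{PQ}=-M_{QP},\qquad M^*=\bigcup_{k\ge0}M^k .$$

For $U\subseteq W$, let $E_U$ have entry $\{0\}$ at $(P,P)$ for each $P\in U$, and empty entries elsewhere. The identity matrix is $M^0=E_W$. Multiplication is associative and distributes over arbitrary unions, and $(MN)^\dagger=N^\dagger M^\dagger$. Moreover,

$$(M\cup N)^*=M^*(NM^*)^*, \tag{1.1}$$

since each side expands to the union of all finite products of $M$'s and $N$'s.

**1.4. Formal Statement of the Removal Rules.** Fix $U\subseteq W$ and put $O=W\setminus U$. A *path* is a sequence $\pi=v_0\cdots v_m$ with $m\geq1$ and every $d_{v_{i-1}v_i}$ nonempty. Its nodes may repeat. It is a *$U$-path* if $v_1,\dots,v_{m-1}\in U$ and $v_m\in O$.

A *sub-cycle* of a $U$-path is a segment $v_h\cdots v_j$ inside $U$ with $h<j$ and $v_h=v_j$. It is *simple* if $v_h,\dots,v_{j-1}$ are distinct. The path is *cycle-restricted directed* (CRD) if no sub-cycle occurs in it twice. Writing $cy(\pi)$ for the set of sub-cycles, put

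$$ti(\pi)=\bigoplus_{i=1}^m d_{v_{i-1}v_i},\qquad L(\pi)=ti(\pi)\oplus\bigoplus_{p\in cy(\pi)}\langle ti(p)\rangle,\qquad L(\emptyset)=\{0\}.$$

An *h-trek* between $A,B\in O$ is a triple $(\tau_1,\tau_2,e)$ of the following kind.

- $\tau_1$ is a CRD $U$-path from some $X_1\in U$ to $B$, or it is empty and $X_1=B$.
- $\tau_2$ is a CRD $U$-path from some $X_2\in U$ to $A$, or it is empty and $X_2=A$.
- $e$ is an edge $X_2\leftrightarrow X_1$, and $ind(e)=b_{X_2X_1}$. If $X_1=X_2\in U$, then $e$ may instead be empty, and $ind(e)=\{0\}$.

The graph $Mar(\mathcal G,U)$ has node set $O$ and the lag sets given by equations (2.1) and (2.2) of [1]:

$$d^O_{AB}=\bigcup_{\pi}L(\pi),\qquad b^O_{AB}=\bigcup_{(\tau_1,\tau_2,e)}[L(\tau_1)\ominus L(\tau_2)]\oplus ind(e).$$

The first union runs over the CRD $U$-paths from $A$ to $B$, and the second over the h-treks between $A$ and $B$. We allow $A=B$.

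Where the wording of the definitions in [1] is loose, we have followed the calculations in its Sections 3 and 5. A loop through an observed node is not iterated. An existing edge $A\leftrightarrow B$ counts as an h-trek. The edge $e$ may be a self-loop, and $ind(e)$ is the lag set of $e$ itself.

## 2. Simultaneous Update Equations in Matrix Form

Our first goal is to eliminate the restriction on cycles. Simply deleting repeated cycles does not do this, because a deletion can break an overlapping sub-cycle that is needed for some other lag. We therefore give priority to the cycles that end earliest.

**Lemma 2.1.** *For $P\in W$ and $Q\in O$,*

$$\bigcup_{\pi\ \mathrm{CRD}}L(\pi)=\bigcup_{w}ti(w),$$

*where $\pi$ runs over the CRD $U$-paths from $P$ to $Q$, and $w$ runs over all $U$-paths from $P$ to $Q$.*

*Proof.* Every element of $L(\pi)$ lies in $ti(w)$ for a $U$-path $w$ obtained by splicing extra copies of sub-cycles into $\pi$. This gives one inclusion.

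For the other, fix $w$. In any $U$-path $\pi=v_0\cdots v_m$, at most one simple sub-cycle ends at position $j$. Call it $c_j$ when it exists. A *record* of $w$ is a $U$-path $\pi$ from $P$ to $Q$, together with integers $k_1,k_2,\ldots\ge0$, such that as multisets

$$\operatorname{edges}(w)=\operatorname{edges}(\pi)+\sum_j k_j\operatorname{edges}(c_j).$$

We require $k_j=0$ when $c_j$ does not exist. Since $ti$ depends only on the multiset of edges, every record satisfies $ti(w)\subseteq L(\pi)$. There are finitely many records, and $w$ itself, with every $k_j=0$, is one. Choose a record for which $(k_1,k_2,\dots)$ is lexicographically greatest. It suffices to show that its path $\pi$ is CRD.

Suppose not. A shortest repeated sub-cycle is simple, so $c_i=c_j$ for some $i<j$. Let the later copy occupy positions $h,\dots,j$. The nodes $v_h,\dots,v_{j-1}$ are distinct and $v_i=v_h$, so $i\le h$. Cut out the later copy, merging positions $h$ and $j$, and compensate by adding $1$ to $k_i$.

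Every $c_l$ with $l>i$ passes through a surviving position that is at least $i$. Indeed, position $l$ survives unless $h<l<j$. In that case $c_l$ passes through position $h$, because $v_h,\dots,v_l$ are distinct. For each $l>i$, splice in $k_l$ copies of $c_l$ at such a position, rotated to start there, and reset $k_l$ to $0$.

The new $U$-path still begins with $v_0\cdots v_i$, so its simple sub-cycles ending at positions up to $i$ are unchanged. We have therefore produced a record with the greater sequence $(k_1,\dots,k_{i-1},k_i+1,0,0,\dots)$, a contradiction. $\square$

The same proof applies if only back-to-back repetitions of a cycle are forbidden. It also applies if $cy(\pi)$ is taken to be just the simple sub-cycles, or all simple cycles in $U$ formed from edges of $\pi$. These other readings of [1] thus define the same operation $Mar$.

**Lemma 2.2.** *Let $T_U=(E_Ud)^*$. The directed and bi-directed lag matrices of $Mar(\mathcal G,U)$ are the $O\times O$ blocks of*

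$$d\,T_U\qquad\text{and}\qquad T_U^\dagger\,(b\cup E_U)\,T_U .$$

*Proof.* For $k\ge1$, the matrix $(E_Ud)^k$ collects the lags of the $k$-edge paths whose nodes, except possibly the last, lie in $U$. So for $Q\in O$, the entry $(T_U)_{PQ}$ is the set in Lemma 2.1 if $P\in U$, is $\{0\}=L(\emptyset)$ if $P=Q$, and is empty otherwise.

Splitting off the first edge of a path shows that $(dT_U)_{AB}$ collects the lags of all $U$-paths from $A$ to $B$. By Lemma 2.1, this set is $d^O_{AB}$. The $(A,B)$ entry of the second matrix is

$$\bigcup_{X_1,X_2}\big[(T_U)_{X_1B}\ominus (T_U)_{X_2A}\big]\oplus(b\cup E_U)_{X_2X_1}.$$

This is the union defining $b^O_{AB}$, grouped by $X_1$ and $X_2$. The matrix $b$ supplies the h-treks with $e$ nonempty, and $E_U$ supplies those with $e$ empty. $\square$

## 3. Equivalence of Sequential and Simultaneous Variable Removal

We can now prove the main theorem. Theorem 5.1 of [1] is the case $J=\{X\}$.

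**Theorem 3.1.** *Let $\mathcal G$ be a compressed graph on $W$, let $I,J\subseteq W$ be disjoint, and let $Mar$ be as in Section 1.4. Then*

$$Mar(Mar(\mathcal G,I),J)=Mar(\mathcal G,I\cup J).$$

Both graphs have node set $O=W\setminus(I\cup J)$, so we need only compare their lag sets. Put

$$T=(E_Id)^*,\qquad d'=dT,\qquad b'=T^\dagger(b\cup E_I)T,\qquad T'=(E_Jd')^*.$$

By Lemma 2.2, $Mar(\mathcal G,I)$ is the restriction of $(d',b')$ to $W\setminus I$. Paths and h-treks between nodes of $O$ with intermediate nodes in $J$ never meet $I$, so we may postpone this restriction until $J$ has been removed. By Lemma 2.2 again, the lag matrices of $Mar(Mar(\mathcal G,I),J)$ are the $O\times O$ blocks of

$$d'T'\qquad\text{and}\qquad T'^\dagger(b'\cup E_J)T'.$$

We show that these equal the matrices that Lemma 2.2 gives for $U=I\cup J$. Both calculations use the following instance of (1.1):

$$T_{I\cup J}=(E_Id\cup E_Jd)^*=T\,(E_J\,d\,T)^*=TT'. \tag{3.1}$$

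**3.1. Proof for Directed Edges.** By (3.1),

$$d\,T_{I\cup J}=dTT'=d'T'.$$

**3.2. Proof for Bi-Directed Edges.** Since $I$ and $J$ are disjoint, every entry of $E_JE_I$ is empty. Hence $E_JT=E_J$, and so $T^\dagger E_JT=(E_JT)^\dagger(E_JT)=E_J$. By (3.1),

$$T_{I\cup J}^\dagger\,(b\cup E_I\cup E_J)\,T_{I\cup J}
=T'^\dagger\big[\,T^\dagger(b\cup E_I)T\ \cup\ T^\dagger E_JT\,\big]T'
=T'^\dagger(b'\cup E_J)T'.$$

The two graphs therefore have the same lag sets of both kinds, which proves the theorem. $\square$

## References

[1] I. Davis, E. Kummerfeld, D. Danks and S. Plis. *Inferring Observed Structure for Dynamic Graphs with Unobserved Variables.* Technical Report CMU-PHIL-193, Carnegie Mellon University, 2015.

[2] T. Verma and J. Pearl. Equivalence and synthesis of causal models. *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990.

[3] R. J. Evans. Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics* 43, 2016. Theorem numbering as in arXiv:1408.1809.

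[4] Q. Zhao. A matrix algebra for graphical statistical models. arXiv:2407.15744, 2024.

[5] N. Wermuth. Probability distributions with summary graph structure. *Bernoulli* 17, 2011.

[6] J. H. Conway. *Regular Algebra and Finite Machines.* Chapman and Hall, 1971.

[7] D. Kozen. A completeness theorem for Kleene algebras and the algebra of regular events. *Information and Computation* 110, 1994.

[8] R. J. Parikh. On context-free languages. *Journal of the ACM* 13, 1966.

[9] A. Gerhardus, J. Wahl, S. Faltenbacher, U. Ninad and J. Runge. Projecting infinite time series graphs to finite marginal graphs using number theory. arXiv:2310.05526, 2023.
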